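\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={6.5in,9.5in},centering]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate,1]{label=\textup{(\alph*)},leftmargin=*}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathrm{E}\,}
\newcommand{\Var}{\mathrm{Var}\,}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\set}[1]{\underline{#1}}
\newcommand{\conc}[2]{\mathrm{Conc}(#1\,;\,#2)}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}
\title{Extremal concentration of random diagonal sums\\ of Monge matrices}
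\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the L\'evy concentration function of
$S=\sum_{j=1}^na_{j,\Pi(j)}$, where $\Pi$ is a uniform random permutation and
the real matrix $(a_{j,r})$ is strictly Monge, that is,
$a_{j,r}+a_{k,s}>a_{k,r}+a_{j,s}$ for $j<k$ and $r<s$. For all sufficiently
large $n$, we show that the largest point probability of $S$ is maximized
exactly by the affine images of Spearman's statistic $\sum_j j\Pi(j)$. The
maximum is $(12/\sqrt{2\pi}+o(1))n^{-5/2}$. The same extremal property holds
when the rows, and likewise the columns, are tied in classes of equal size.
We also prove a concentration bound of optimal order $n^{-p-q-1/2}$ for
matrices whose mixed differences of order $(p,q)$ are positive, and a bound
for strictly Monge scores with arbitrary ties. The proofs combine a permanent
inequality of Roos with a lexicographic chain construction and a perturbation
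formula for characteristic functions.
\end{abstract}

\section{Introduction and main results}\label{s1}

The L\'evy concentration function of a real random variable $Y$ is
\begin{align*}
\conc{Y}{t}=\sup_{x\in\RR}P(x\leq Y\leq x+t),\qquad t\in[0,\infty).
\end{align*}
For a sum of $n$ real numbers with independent random signs, there are three
classical results on $\conc{Y}{0}$. It is $O(n^{-1/2})$ if the numbers are
non-zero (Erd\H{o}s \cite{Erd}). It is $O(n^{-3/2})$ if they are distinct
(S\'ark\"ozy and Szemer\'edi \cite{SS}, see also Hal\'asz \cite{Hal}). Finally,
among distinct numbers, an arithmetic progression gives the exact maximum
(Stanley \cite{Sta}). We prove counterparts of the second and the third result
for random permutations.

Let $n\geq2$ and $\set{n}=\{1,\dots,n\}$, and let $\Pi$ be uniformly
distributed on the permutations of $\set{n}$. The random diagonal sum, or
Hoeffding statistic \cite{Hoe}, of $A=(a_{j,r})\in\RR^{n\times n}$ is
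\begin{align*}
S(A)=\sum_{j=1}^na_{j,\Pi(j)}.
\end{align*}
A matrix of the form $(\alpha_j+\beta_r)$ is called additive. Adding it to $A$
only shifts $S(A)$. Hence the concentration of $S(A)$ is determined by the
differences
\begin{align}\label{eAR}
A(R)=a_{j,r}+a_{k,s}-a_{k,r}-a_{j,s},\qquad R=(j,k,r,s).
\end{align}
Roos \cite{Roos23} proved an inequality of Kolmogorov--Rogozin type for
random diagonal sums. For matrices with constant entries, it depends on the
proportion of the differences \eqref{eAR} that exceed $t$ in absolute value.
It is the counterpart of the first result above, and its order is at best
$n^{-1/2}$. We ask how much smaller the concentration must be when these
differences have a common sign.

For a real matrix $W=(w_{u,v})$, let $D_1w_{u,v}=w_{u+1,v}-w_{u,v}$ and
$D_2w_{u,v}=w_{u,v+1}-w_{u,v}$. We call the numbers $D_1D_2w_{u,v}$ the
adjacent differences of $W$, and we call $W$ \emph{strictly Monge} if all of
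them are positive. The opposite sign is customary in optimization \cite{BKR},
but the sign has no effect on concentration. For
$x_1<\dots<x_n$ and $y_1<\dots<y_n$, examples are the product matrix
$(x_jy_r)$, the matrix $(-f(x_j-y_r))$ for any strictly convex $f$, and
$(\log g(x_j,y_r))$ for any strictly totally positive kernel $g$ of order two.

Earlier work on bounds below $n^{-1/2}$ deals mainly with product matrices,
see S\"oze \cite{Soz}, Pawlowski \cite{Paw} and Berger et al.\ \cite{BBDV}. For
distinct $x_j$ and distinct $y_r$, Hunter, Pohoata and Zhu \cite{HPZ} proved
that $\conc{S(A)}{0}\leq n^{-5/2+o(1)}$, and Do et al.\ \cite{DNPTV} obtained
$O(n^{-5/2}\log n)$. The logarithm was expected to be removable, see
\cite{CDK}. For a general strictly Monge matrix, the permutations with a given
diagonal sum form an antichain in the Bruhat order. The Sperner property of
this order \cite{Sta} then gives $O(n^{-3/2})$. We know of no better bound in
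the literature.

To allow ties, let $I,J\geq2$, let $W\in\RR^{I\times J}$, and let positive
integer multiplicities with sum $n$ be assigned to the rows of $W$, and
likewise to its columns. Repeating each row and each column accordingly gives
an $n\times n$ matrix $A$, which we call an \emph{expansion} of $W$. Then
$S(A)=\sum_{u,v}w_{u,v}N_{u,v}$, where $(N_{u,v})$ is a random contingency
table with these margins under the hypothesis of independence. The expansion
is \emph{balanced} if all row multiplicities are $n/I$ and all column
multiplicities are $n/J$. For $I=J=n$, we have $A=W$.

Our main results are the following three theorems. They are proved in
Section~\ref{s2}.

\begin{theorem}\label{t1}
There are absolute constants $n_0$ and $c>0$ with the following property. Let
$n\geq n_0$ and let $I,J\geq2$ be divisors of $n$. Let $A$ be the balanced
expansion of a strictly Monge matrix $W\in\RR^{I\times J}$, and let $A_0$ be the
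balanced expansion of $(uv)_{u\in\set{I},v\in\set{J}}$. Then
\begin{align}\label{emain}
\conc{S(A)}{0}\leq\conc{S(A_0)}{0}.
\end{align}
Equality holds if and only if $w_{u,v}=\lambda uv+\alpha_u+\beta_v$ for some
$\lambda>0$ and real $\alpha_u,\beta_v$. In all other cases,
\begin{align}\label{egap}
\conc{S(A)}{0}\leq\Big(1-\frac{c}{(IJ)^2(\log n)^4}\Big)\conc{S(A_0)}{0}.
\end{align}
Further, as $n\to\infty$, uniformly in $I$ and $J$,
\begin{align}\label{easy}
\conc{S(A_0)}{0}=\frac{12+o(1)}{\sqrt{2\pi n(I^2-1)(J^2-1)}}.
\end{align}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item The main case is $I=J=n$. For large $n$, Spearman's statistic
$\sum_jj\Pi(j)$ is then the unique maximizer, up to affine maps, in a cone that
has dimension $(n-1)^2$ modulo additive matrices. For example,
\begin{align*}
\sup_{x\in\RR}P\Big(\sum_{j=1}^nf(x_j-y_{\Pi(j)})=x\Big)
\leq\Big(\frac{12}{\sqrt{2\pi}}+o(1)\Big)n^{-5/2}
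\end{align*}
uniformly over all strictly convex $f$, distinct $x_j$ and distinct $y_r$. The
choice $f(x)=x^2$ removes the logarithm from the bound in \cite{DNPTV}.

\item For $I=2$ and $J=n$, the variable $S(A)$ is a shifted sum of $n/2$ numbers
drawn without replacement from $n$ distinct reals. In this case \eqref{emain}
is due to Stanley \cite{Sta}, with no lower bound on $n$.

\item The sign condition cannot be replaced by the condition that the
differences do not vanish. For prime $n$, the matrix $(jr\bmod n)$ has
$A(R)\neq0$ whenever $j\neq k$ and $r\neq s$. But its diagonal sum is integer
valued with variance $O(n^3)$, so it has an atom of order at least $n^{-3/2}$.

\item We have not computed $n_0$. Some restriction on $n$ is needed, at least
for uniqueness: if $n=I=J=3$, then equality holds in \eqref{emain} whenever
$D_1D_2w_{1,1}=D_1D_2w_{2,2}$.
\end{enumerate}
\end{remark}

The next two theorems concern intervals and do not require $n$ to be large.

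\begin{theorem}\label{t2}
Let $p,q\geq1$ be integers, $n\geq2\max\{p,q\}$ and $h>0$. Suppose that
$A\in\RR^{n\times n}$ satisfies $D_1^pD_2^qa_{j,r}\geq h$ for all $j\leq n-p$ and
$r\leq n-q$. Then
\begin{align*}
\conc{S(A)}{t}\leq C_{p,q}\Big(1+\frac{t}{h}\Big)n^{-p-q-1/2}
\qquad\text{for }t\in[0,\infty),
\end{align*}
where $C_{p,q}$ depends only on $p$ and $q$.
\end{theorem}

\begin{theorem}\label{t3}
Let $A$ be an expansion of a matrix $W\in\RR^{I\times J}$ whose adjacent
differences are at least $h>0$. Let $\mu_0\geq\dots\geq\mu_{I-1}$ and
$\nu_0\geq\dots\geq\nu_{J-1}$ be the row and column multiplicities, arranged in
decreasing order, and let
\begin{align*}
M=\Big(\sum_{u=0}^{I-1}u^2\mu_u\Big)\Big(\sum_{v=0}^{J-1}v^2\nu_v\Big).
\end{align*}
Then, with absolute constants $C,c>0$,
\begin{align*}
\conc{S(A)}{t}\leq C\Big(1+\frac{t}{h}\Big)
\Big(\sqrt{\frac{n}{M}}+\exp\Big(-\frac{cM^{1/3}}{n}\Big)\Big)
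\qquad\text{for }t\in[0,\infty).
\end{align*}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item The order in Theorem~\ref{t2} is optimal for all $p$ and $q$. Indeed, for
$a_{j,r}=\binom{j}{p}\binom{r}{q}$, we can take $h=1$, and $S(A)$ is integer
valued with variance $O(n^{2p+2q+1})$.

\item Theorem~\ref{t3} is optimal in order, as a function of the multiplicities,
if $M\geq C(n\log n)^3$ with a large absolute $C$. The exponential term is then
negligible. On the other hand, the scores $uv$ with multiplicities $\mu_u$ and
$\nu_v$ give an integer valued sum with variance at most $M/(n-1)$. Bounds in
terms of the multiplicities were obtained for product matrices in \cite{HPZ},
with a loss of a factor $n^{o(1)}$.
\end{enumerate}
\end{remark}

The proofs start from the bound of Roos \cite{Roos20} for the characteristic
function of $S(A)$, and from the level set method of Hal\'asz \cite{Hal}. The
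sign condition enters through Lemma~\ref{lchain}, which produces $n^{p+q}$
distinct short combinations of entries, up to a constant factor. This is a
two-parameter relative of the squeezing arguments for sumsets of convex sets,
see \cite{HRR}. For Theorem~\ref{t1}, we first show that a nearly extremal matrix
is close to a matrix with integer entries. This follows the plan of the inverse
Littlewood--Offord theory \cite{NV}, which Nguyen \cite{Ngu} applied to
Stanley's theorem. We then have to detect relative changes of the point
probabilities as small as $n^{-4}$. This is done in Lemma~\ref{lpert}, whose
error term is proportional to the size of the perturbation, up to a negligible
power of $n$.

\section{Proofs}\label{s2}

We begin with some notation. The letters $c$ and $C$ stand for positive
constants, which may change from line to line. They are absolute, except that
they may depend on $p$ and $q$ when these are present. For a function $f$ on
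$\set{n}^4$, let
\begin{align*}
\av{f}=n^{-3}\sum_{R\in\set{n}^4}f(R),
\end{align*}
so that $\av{1}=n$. Inside these brackets, a matrix stands for the function
\eqref{eAR}.

A \emph{gauge} is a function $\|\cdot\|:\RR\to[0,\infty)$ with $\|0\|=0$,
$\|-y\|=\|y\|$ and $\|y+y'\|\leq\|y\|+\|y'\|$. An example is
$[y]=|\sin(y/2)|=\frac12|\ee^{\ii y}-1|$. We put
\begin{align*}
\psi_A(t)=\av{[tA]^2}.
\end{align*}

\begin{lemma}\label{lroos}
We have $|\EE\ee^{\ii tS(A)}|\leq\ee^{-\psi_A(t)/6}$ for all $t\in\RR$.
\end{lemma}
\begin{proof}
Theorem 1.1 of \cite{Roos20} states that
\begin{align*}
|\EE\ee^{\ii tS(A)}|\leq\Big(\frac{1}{n^2(n-1)^2}\sum_{j\neq k}\sum_{r\neq s}
\cos^2\frac{tA(j,k,r,s)}{2}\Big)^{\floor{n/2}/2}.
\end{align*}
Now use $1-x\leq\ee^{-x}$ and $\floor{n/2}\geq n/3$.
\end{proof}

For fixed $(k,s)$, the matrix with entries $a'_{j,r}=A(j,k,r,s)$ differs from $A$
by an additive matrix. We call it a \emph{normalization} of $A$. If $A$ is an
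expansion of $W$, then its normalizations are expansions of normalizations of
$W$. By averaging over $(k,s)$, for every gauge there is a normalization with
\begin{align}\label{enorm}
\frac1n\sum_{j,r}\|a'_{j,r}\|^2\leq\av{\|A\|^2}.
\end{align}
A set of real numbers is called \emph{separated} if any two of its elements
differ by at least~$1$.

\begin{lemma}\label{lchain}
Let $I\geq2p$ and $J\geq2q$, and let $W\in\RR^{I\times J}$ satisfy
$D_1^pD_2^qw_{u,v}\geq1$ wherever this is defined. For every gauge, there is a
finite separated set $\cY$ of integer combinations of entries of $W$ such that
\begin{align*}
|\cY|\geq\max\{2,cI^pJ^q\}\quad\text{and}\quad
\frac{1}{|\cY|}\sum_{y\in\cY}\|y\|^2\leq\frac{C}{IJ}\sum_{u,v}\|w_{u,v}\|^2.
\end{align*}
\end{lemma}
\begin{proof}
Let $d=p+q$, $m_1=\floor{I/(2p)}$, $m_2=\floor{J/(2q)}$ and
\begin{align*}
Z=\{0,\dots,m_1-1\}^p\times\{0,\dots,m_2-1\}^q.
\end{align*}
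Fix a base point $(u,v)$ with $u\leq\lceil I/2\rceil$ and $v\leq\lceil J/2\rceil$.
On $\{0,\dots,m_1\}^p\times\{0,\dots,m_2\}^q$, define
\begin{align*}
F(z)=w_{u+z_1+\dots+z_p,\;v+z_{p+1}+\dots+z_d}.
\end{align*}
Let $\partial F$ be obtained from $F$ by taking one forward difference in each of
the $d$ variables. Every value of $\partial F$ on $Z$ is a value of
$D_1^pD_2^qw$, and so is at least $1$. Therefore the sums of $\partial F$ over
the $|Z|+1$ initial segments of $Z$ in the lexicographic order form a separated
set $\cY_{u,v}$.

An initial segment is a disjoint union of at most $d$ boxes. The sum of
$\partial F$ over a box telescopes to a signed sum of $2^d$ values of $F$. So the
element of $\cY_{u,v}$ that belongs to a given segment is a signed sum of at most
$d2^d$ entries of $W$, whose positions relative to $(u,v)$ depend only on the
segment. There are at least $IJ/4$ base points. Hence the average of the squared
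gauge of this element over all base points is at most
$4(d2^d)^2(IJ)^{-1}\sum_{u,v}\|w_{u,v}\|^2$. Average over the segments as well,
and choose the best base point.
\end{proof}

For a Borel set $T\subseteq[-\pi,\pi]$ of Lebesgue measure $\tau>0$, we use the gauge
\begin{align*}
\|y\|_T=\Big(\frac1\tau\int_T[ty]^2\,\dd t\Big)^{1/2}.
\end{align*}
The next lemma is a dual form of the argument of Hal\'asz \cite{Hal}.

\begin{lemma}\label{lhal}
Let $\cY$ be a finite separated set.
\begin{enumerate}
\item If $\|y\|_T\leq\frac12$ for all $y\in\cY$, then $|\cY|\leq C/\tau$.
\item If $|\cY|\geq2$, then
$|\cY|^{-1}\sum_{y\in\cY}\|y\|_T^2\geq c\min\{1,\tau|\cY|\}^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\int_T\cos(ty)\,\dd t=\tau(1-2\|y\|_T^2)\geq\tau/2$ for $y\in\cY$. By
the Cauchy--Schwarz inequality,
\begin{align*}
\frac{\tau|\cY|^2}{4}\leq\int_T\Big|\sum_{y\in\cY}\ee^{\ii ty}\Big|^2\dd t
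\leq C\int_\RR\ee^{-t^2/2}\Big|\sum_{y\in\cY}\ee^{\ii ty}\Big|^2\dd t
\leq C\sum_{y,y'\in\cY}\ee^{-(y-y')^2/2}\leq C|\cY|.
\end{align*}
(b) Denote the average by $\varepsilon^2$. It is positive, and we may assume that
$\varepsilon\leq1/8$. At least three quarters of the elements of $\cY$ have gauge
at most $2\varepsilon$. Call them $y_0<\dots<y_m$; then $m\geq|\cY|/4$. Let
$k=\floor{1/(8\varepsilon)}$. The $km$ numbers
\begin{align*}
i(y_m-y_0)+(y_l-y_0),\qquad 0\leq i<k,\quad 1\leq l\leq m,
\end{align*}
are separated and have gauge at most $4k\varepsilon\leq\frac12$. By (a),
$km\leq C/\tau$, so $\varepsilon\geq c\tau|\cY|$.
\end{proof}

Lemmas~\ref{lchain} and \ref{lhal}(b) show that, for $W$ as in
Lemma~\ref{lchain},
\begin{align}\label{ekey}
\frac1{IJ}\sum_{u,v}\|w_{u,v}\|_T^2\geq c\min\{1,\tau I^pJ^q\}^2.
\end{align}
Let $\psi_A^*$, defined on $(0,2\pi)$, be the increasing rearrangement of the
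restriction of $\psi_A$ to $[-\pi,\pi]$. For each $\tau$, there is a set $T$ of
measure $\tau$ on which $\psi_A\leq\psi_A^*(\tau)$. For this set,
\begin{align}\label{erearr}
\psi_A^*(\tau)\geq\frac1\tau\int_T\psi_A(t)\,\dd t=\av{\|A\|_T^2}.
\end{align}
Esseen's inequality $\conc{Y}{1}\leq C\int_{-\pi}^{\pi}|\EE\ee^{\ii tY}|\,\dd t$
(see \cite[Chapter 1]{Pet}) and Lemma~\ref{lroos} give
\begin{align}\label{eess}
\conc{S(A)}{1}\leq C\int_0^{2\pi}\ee^{-\psi_A^*(\tau)/6}\,\dd\tau.
\end{align}

\begin{proof}[Proof of Theorem~\ref{t2}]
By scaling and by covering with shorter intervals, we may assume that $h=t=1$.
Since $p,q\geq1$, every normalization of $A$ satisfies the assumption of the
theorem. So \eqref{erearr}, \eqref{enorm} and \eqref{ekey} give
$\psi_A^*(\tau)\geq cn\min\{1,\tau n^{p+q}\}^2$. By \eqref{eess},
$\conc{S(A)}{1}\leq C(n^{-p-q-1/2}+\ee^{-cn})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
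Again let $h=t=1$. Fix $\tau$, take $T$ as in \eqref{erearr}, and take a
normalization satisfying \eqref{enorm} for $\|\cdot\|_T$. It is an expansion of a
normalization $W'$ of $W$. Let $e_{u,v}$ be the squared gauge of the entry of $W'$
in the row with multiplicity $\mu_u$ and the column with multiplicity $\nu_v$.

For $x,y\geq1$, consider the rows belonging to $\mu_0,\dots,\mu_x$ and the columns
belonging to $\nu_0,\dots,\nu_y$. In their original order, they form a submatrix of
$W'$ whose adjacent differences are at least $1$. Put
$\bar\tau=\min\{\tau,1/(IJ)\}$. By \eqref{ekey} with $p=q=1$,
\begin{align*}
\sum_{u\leq x,\,v\leq y}e_{u,v}\geq c\bar\tau^2(x+1)^3(y+1)^3
\geq c\bar\tau^2\sum_{u\leq x,\,v\leq y}u^2v^2.
\end{align*}
The inequality between the outer terms is trivial if $x=0$ or $y=0$. Multiply it by
$(\mu_x-\mu_{x+1})(\nu_y-\nu_{y+1})$, where $\mu_I=\nu_J=0$, and sum over $x$ and
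$y$. We obtain
\begin{align*}
\psi_A^*(\tau)\geq\frac1n\sum_{u,v}\mu_u\nu_ve_{u,v}\geq\frac{cM}{n}\bar\tau^2.
\end{align*}
Since $\sum_{u<I}u^2\geq I^3/8$, we have $(IJ)^3\leq64M$, and hence
$M/(IJ)^2\geq M^{1/3}/16$. Now apply \eqref{eess}.
\end{proof}

We turn to Theorem~\ref{t1}. From now on, $n$ is larger than a suitable absolute
constant, and all expansions are balanced. Let
\begin{align*}
N=IJ,\qquad\sigma=N\sqrt n,\qquad\ell=\log n,\qquad\rho_0=\conc{S(A_0)}{0}.
\end{align*}
The variance of $S(A_0)$ is
\begin{align}\label{evar}
\sigma_0^2=\frac{n^2}{n-1}\,\frac{(I^2-1)(J^2-1)}{144}\leq\frac{\sigma^2}{72}.
\end{align}
So $\rho_0\geq c/\sigma$ by Chebyshev's inequality. We use the gauge
\begin{align*}
\chi(y)=\begin{cases}\min\{1,|y|/\sigma\}&\text{if }y\in\ZZ,\\
1&\text{if }y\notin\ZZ.\end{cases}
\end{align*}
Let $B$ be the expansion of an $I\times J$ matrix. By \eqref{enorm}, some
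normalization of this $I\times J$ matrix has at most $N\av{\chi(B)^2}/n$
non-integer entries. Hence the number $m(B)$ of its non-integer adjacent
differences satisfies
\begin{align}\label{em}
m(B)\leq\frac{4N}{n}\av{\chi(B)^2}.
\end{align}

\begin{lemma}\label{lstruct}
There is an absolute constant $K\geq2$ with the following property. Let $A$ be
the expansion of a strictly Monge matrix with integer entries, and suppose that
$\conc{S(A)}{0}\geq\rho_0/2$. Then there is a positive integer $g$ such that
$A^*=A/g$ satisfies:
\begin{enumerate}
\item $\av{\chi(A^*)^2}\leq C\ell^2$;
\item if $t\in\RR$ and $\psi_{A^*}(t)\leq\ell^2$, then
$\mathrm{dist}(t,2\pi\ZZ)\leq\xi_0:=K\ell/\sigma$.
\end{enumerate}
For $A=A_0$, we have $g=1$.
\end{lemma}
\begin{proof}
We use twice the following consequence of \eqref{enorm}, Lemma~\ref{lchain} and
Markov's inequality. If a gauge satisfies $\av{\|A\|^2}\leq C$, then
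\begin{align}\label{emany}
\text{at least $\max\{2,cN\}$ integers $y$ satisfy }\|y\|\leq C'n^{-1/2},
\end{align}
where $C'$ depends only on $C$.

\emph{Step 1: a set of frequencies.} By \eqref{erearr}, \eqref{enorm} and
\eqref{ekey}, we have $\psi_A^*(\tau)\geq cn\min\{1,\tau N\}^2$. By Fourier
inversion and Lemma~\ref{lroos},
\begin{align*}
\int_0^{2\pi}\ee^{-\psi_A^*(\tau)/6}\,\dd\tau\geq\pi\rho_0\geq c_1/\sigma
\end{align*}
for an absolute $c_1>0$. The range $\tau\geq C/\sigma$ contributes at most
$c_1/(2\sigma)$ if $C$ is large. The range $\tau\leq\tau_1:=c_1/(4\sigma)$
contributes at most $c_1/(4\sigma)$. Therefore $\psi_A^*(\tau_1)\leq C$. By
\eqref{erearr}, there is a set $T$ of measure $\tau_1$ with
$\av{\|A\|_T^2}\leq C$.

\emph{Step 2: a lattice.} Let
$\cB_\varepsilon=\{y\in\ZZ:\|y\|_T\leq\varepsilon\}$. Lemma~\ref{lhal}(a) gives
$|\cB_{1/2}|\leq C_1\sigma$. For a finite set $X\subseteq\ZZ$, the $k$-fold sumset
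$kX$ has at least $k(|X|-1)$ elements. Thus \eqref{emany} gives
\begin{align*}
|\cB_\varepsilon|\geq c\varepsilon\sigma\qquad
\text{for }C'n^{-1/2}\leq\varepsilon\leq\tfrac12.
\end{align*}
Let $\varepsilon\leq1/8$ be a small absolute constant, to be fixed shortly, and put
$\cB=\cB_\varepsilon$ and $k=\floor{1/(8\varepsilon)}$. Let $g_1\ZZ$, with $g_1>0$,
be the group generated by $\cB$, and write $\max\cB=g_1L$.

We bound $L$ by a simple version of an argument of Lev \cite{Lev}. The image
$\bar\cB$ of $\cB/g_1$ in $\ZZ/L\ZZ$ is a symmetric generating set containing $0$,
and $|\bar\cB|\geq|\cB|/3$. Suppose that the sumset $3k\bar\cB$ is not the whole
group. Then the Cayley graph contains a geodesic of length $3k$ starting at $0$.
The translates of $\bar\cB$ by its vertices at distances $0,3,\dots,3(k-1)$ are
disjoint subsets of $3k\bar\cB$. In either case,
$|3k\bar\cB|\geq\min\{L,k|\cB|/3\}$. Adding $0,g_1L,\dots,kg_1L$ to representatives
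in $3k\cB$, we obtain
\begin{align*}
k\min\{L,k|\cB|/3\}\leq|4k\cB|\leq|\cB_{1/2}|\leq C_1\sigma.
\end{align*}
We have $k^2|\cB|/3\geq c\sigma/\varepsilon$, and we fix $\varepsilon$ so small that
this exceeds $C_1\sigma$. It follows that $L\leq C_1\sigma$.

An integer $y\notin\cB$ has $\|y\|_T>\varepsilon$. If $0\neq y\in\cB$, then $g_1$
divides $y$, and $k'y\notin\cB$ for $k'=\floor{g_1L/|y|}+1\leq2g_1L/|y|$. Hence
$\|y\|_T\geq\varepsilon|y|/(2g_1L)$. In both cases $\|y\|_T\geq c\chi(y/g_1)$. So
$A_1=A/g_1$ satisfies
\begin{align}\label{eA1}
\av{\chi(A_1)^2}\leq C.
\end{align}

\emph{Step 3: the small values of $\psi_{A_1}$.} Let $\psi_{A_1}(t)\leq\ell^2$.
Apply \eqref{emany} to the gauge $y\mapsto\ell^{-1}[ty/g_1]+\chi(y/g_1)$. This gives
at least $\max\{2,cN\}$ integers $z$ with
\begin{align*}
|z|\leq CN\quad\text{and}\quad[tz]\leq\eta:=C\ell n^{-1/2}.
\end{align*}
Two of them differ by a positive integer $e\leq C$. Therefore
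$\alpha:=\mathrm{dist}(et,2\pi\ZZ)\leq2\pi\eta$.

Suppose that $\alpha>0$. As $z$ runs through one residue class modulo $e$ in
$[-CN,CN]$, the point $tz$ moves around the circle $\RR/2\pi\ZZ$ in steps of length
$\alpha$. It passes the arc $\{x:[x]\leq\eta\}$ at most $CN\alpha+2$ times, and each
passage takes at most $4\pi\eta/\alpha$ steps. Hence
$cN\leq C\eta N+C\eta/\alpha$, which gives $\alpha\leq C\eta/N=C\ell/\sigma$. Thus,
in all cases,
\begin{align}\label{erat}
t=2\pi f/e+\xi\quad\text{with coprime integers $f$ and $e$,}\quad
1\leq e\leq C,\quad|\xi|\leq C\ell/\sigma.
\end{align}

If an integer $y$ is not divisible by $e$, then
$c\leq[2\pi fy/e]\leq[ty]+C\ell\chi(y)$. Together with \eqref{eA1}, this shows that
$\av{\one(A_1\notin e\ZZ)}\leq C\ell^2$. Let $e^*\leq C$ be the least common multiple
of the denominators $e$ that occur in \eqref{erat} as $t$ varies, and put
$g=g_1e^*$. Then (a) follows from
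$\chi(y/e^*)\leq\chi(y)+\one(y\notin e^*\ZZ)$. Part (b) follows from \eqref{erat}
and $\psi_{A^*}(t)=\psi_{A_1}(t/e^*)$.

Finally, let $A=A_0$. If $g>1$, then $m(A^*)=(I-1)(J-1)\geq N/4$. This contradicts
(a) and \eqref{em}.
\end{proof}

The next lemma describes how a matrix $B$ changes the characteristic function of
a matrix with small entries. There is no restriction on the size of the entries of
$B$. The proof uses Stein's exchangeable pair \cite{Ste} and a differential equation
in the manner of Tikhomirov \cite{Tik}. Let
\begin{align*}
\delta=K\ell n^{-1/2},\qquad\omega=\ell^4n^{-1/2}.
\end{align*}

\begin{lemma}\label{lpert}
Let $\Theta,B\in\RR^{n\times n}$. Suppose that all row and column sums of $\Theta$
vanish and that its entries are at most $\delta$ in absolute value. Put
$U=S(\Theta)$, $V=S(B)$,
\begin{align*}
\Gamma=\delta\av{[B]}+\av{[B]^2}\quad\text{and}\quad
\kappa=\frac{n}{4(n-1)}\av{\Theta\sin B}.
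\end{align*}
Then $|\EE\ee^{\ii U}-\ee^{-\Var U/2}|\leq C\omega$. If $\kappa\geq-1$, then
\begin{align}\label{epert}
\big|\EE\ee^{\ii(U+V)}-\ee^{-\kappa}\,\EE\ee^{\ii U}\,\EE\ee^{\ii V}\big|
\leq C(\omega\Gamma+n^{-9}).
\end{align}
\end{lemma}
\begin{proof}
Write $Y=\ee^{\ii V}$ and $\bar Y=Y-\EE Y$. We need three auxiliary estimates.

Call a complex function $f$ of $\Pi$ $L$-Lipschitz if it changes by at most $L$ under
every transposition. Reveal $\Pi(1),\Pi(2),\dots$ in turn, as in \cite{Mau}. The
$j$th martingale difference of $f$ is
\begin{align*}
d_jf=\frac1{n-j+1}\sum_{k=j}^n
\EE\big(f(\Pi)-f(\Pi\circ(j\;k))\,\big|\,\Pi(1),\dots,\Pi(j)\big).
\end{align*}
If $f$ is $L$-Lipschitz, then $|d_jf|\leq L$, so Azuma's inequality gives
\begin{align}\label{eazuma}
P(|f-\EE f|\geq x)\leq4\exp(-x^2/(4nL^2)).
\end{align}
Moreover, $|\EE f\bar Y|=|\sum_j\EE(d_jf\,d_jY)|\leq L\sum_j\EE|d_jY|$. The
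transposition $(j\;k)$ changes $Y$ by $2[B(j,k,\Pi(j),\Pi(k))]$ in absolute value.
The rows may be revealed in any order, and averaging over all orders gives
\begin{align}\label{ecov}
|\EE f\bar Y|\leq CL\av{[B]}.
\end{align}

For the third estimate, let $R=(j,k,r,s)$ with $j\neq k$ and $r\neq s$. Apply one
transposition to $\Pi$, if necessary, to send $j$ to $r$, and then another one to
send $k$ to $s$. The result is uniform among the permutations with these two values.
For a matrix $H$, the first transposition changes $S(H)$ by $H(j,j',r,r')$, where each
pair $(j',r')$ with $j'\neq j$ and $r'\neq r$ occurs with probability at most $C/n^2$.
The second transposition behaves in the same way. Put
\begin{align*}
b(j,r)=n^{-2}\sum_{j',r'}[B(j,j',r,r')],\qquad\Lambda(R)=b(j,r)+b(k,s).
\end{align*}
Jensen's inequality gives $\av{\Lambda^2}\leq4\av{[B]^2}$. Taking $H=\lambda\Theta+B$
with $\lambda\in[0,1]$, we get
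\begin{align}\label{econd}
\big|\EE(\ee^{\ii\lambda U}Y\mid\Pi(j)=r,\Pi(k)=s)-\EE\ee^{\ii\lambda U}Y\big|
\leq C(\delta+\Lambda(R)).
\end{align}

Now let $(j^*,k^*)$ be uniform on $\set{n}^2$ and independent of $\Pi$. Put
$\Pi'=\Pi\circ(j^*\;k^*)$ and $R^*=(j^*,k^*,\Pi(j^*),\Pi(k^*))$. Let $U'$ and $Y'$ be
the values of $U$ and $Y$ at $\Pi'$. The pair $(\Pi,\Pi')$ is exchangeable, and
$U-U'=\Theta(R^*)$ has conditional expectation $2U/n$ given $\Pi$. Hence, for every $f$,
\begin{align}\label{estein}
\EE Uf(\Pi)=\frac n4\,\EE\Theta(R^*)\big(f(\Pi)-f(\Pi')\big).
\end{align}
In particular, $\gamma:=\Var U=\frac n4\EE\Theta(R^*)^2$. Also,
$\frac n4\EE f(R^*)=\frac{n}{4(n-1)}\av{f}$ if $f(R)$ vanishes whenever $j=k$ or $r=s$.

Fix $\lambda\in[0,1]$ and put
\begin{align*}
Z=\frac{\ii n}{4}\,\EE\big(\Theta(R^*)(1-\ee^{-\ii\lambda\Theta(R^*)})\,\big|\,\Pi\big)
+\lambda\gamma.
\end{align*}
Taylor's formula gives $|\EE Z|\leq Cn\delta^3$ and $|Z|\leq Cn\delta^2$. A transposition
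affects at most $4n$ of the $n^2$ terms in the conditional expectation, so $Z$ is
$C\delta^2$-Lipschitz. Let $Z_1$ be the point of the disc $\{|z|\leq\omega\}$ that is
nearest to $Z$. Then $Z_1$ is also $C\delta^2$-Lipschitz, and \eqref{eazuma} gives
$\EE|Z-Z_1|\leq n^{-9}$.

Let $\varphi(\lambda)=\EE\ee^{\ii\lambda U}$. By \eqref{estein},
\begin{align}\label{eode1}
\varphi'(\lambda)=\EE(Z-\lambda\gamma)\ee^{\ii\lambda U}
=-\lambda\gamma\varphi(\lambda)+O(\omega).
\end{align}
Integrating this equation proves the first assertion.

Next let $D(\lambda)=\EE\ee^{\ii\lambda U}\bar Y$. Apply \eqref{estein} to
$f=\ee^{\ii\lambda U}\bar Y$, and write
\begin{align*}
f(\Pi)-f(\Pi')=(\ee^{\ii\lambda U}-\ee^{\ii\lambda U'})\bar Y+\ee^{\ii\lambda U'}(Y-Y').
\end{align*}
Exchanging $\Pi$ and $\Pi'$ in the contribution of the last term, we obtain
\begin{align}\label{eD}
D'(\lambda)=-\lambda\gamma D(\lambda)+\EE Z\ee^{\ii\lambda U}\bar Y
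+\frac{\ii n}{4}\,\EE\Theta(R^*)(1-\ee^{-\ii B(R^*)})\ee^{\ii\lambda U}Y.
\end{align}
The function $Z_1\ee^{\ii\lambda U}$ is $C\delta\omega$-Lipschitz. By \eqref{ecov}, the
second term in \eqref{eD} is therefore $O(\omega\Gamma+n^{-9})$.

In the third term, condition on $R^*$ and use \eqref{econd}. The error is at most
$C\delta\av{[B](\delta+\Lambda)}\leq C\delta\Gamma$, by the Cauchy--Schwarz inequality.
The function $\Theta(1-\cos B)$ changes sign when $r$ and $s$ are exchanged, so its
sum vanishes. Thus the main part of the third term is
$-\kappa\,\EE\ee^{\ii\lambda U}Y=-\kappa(D+\varphi\,\EE Y)$. Altogether,
\begin{align}\label{eode2}
D'=-(\lambda\gamma+\kappa)D-\kappa\varphi\,\EE Y+O(\omega\Gamma+n^{-9}).
\end{align}
Put $Q(\lambda)=D(\lambda)+(1-\ee^{-\kappa\lambda})\varphi(\lambda)\EE Y$. Then
$Q(0)=0$, and $|Q(1)|$ is the left-hand side of \eqref{epert}. Since $\kappa\geq-1$, we have
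$|1-\ee^{-\kappa\lambda}|\leq\ee|\kappa|\leq C\Gamma$. So \eqref{eode1} and
\eqref{eode2} give
\begin{align*}
Q'=-(\lambda\gamma+\kappa)Q+O(\omega\Gamma+n^{-9}).
\end{align*}
As $\lambda\gamma+\kappa\geq-1$, integration yields \eqref{epert}.
\end{proof}

We shall apply Lemma~\ref{lpert} with $\Theta=\xi\widetilde A_0$, where $|\xi|\leq\xi_0$
and $\widetilde A_0$ is the expansion of the matrix
$\big((u-\frac{I+1}2)(v-\frac{J+1}2)\big)$. Its row and column sums vanish,
$\widetilde A_0-A_0$ is additive, and $|\xi|N\leq\delta$. The next lemma shows that the
Monge property makes the corresponding $\kappa$ essentially non-negative.

\begin{lemma}\label{lkappa}
Let $A^*$ be as in Lemma~\ref{lstruct}, and suppose that $B=A^*-A_0$ is not additive.
Put
\begin{align*}
G_1=\av{\chi(B)^2},\qquad G_2=n^{-1/2}\av{\chi(B)},\qquad G=G_1+G_2.
\end{align*}
Then $N^{-2}\leq G\leq C\ell^2$. If $t=2\pi l+\xi$ with $l\in\ZZ$ and $|\xi|\leq\xi_0$,
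then
\begin{align}\label{ekappa}
\kappa(t):=\frac{n}{4(n-1)}\av{\xi A_0\sin(tB)}\geq c(\xi\sigma)^2G_2-n^{-1/3}G.
\end{align}
\end{lemma}
\begin{proof}
Write $x=A_0(R)$ and $y=B(R)$, and note that $|x|\leq N$. Lemma~\ref{lstruct}(a) and
$\av{\chi(A_0)^2}\leq1$ give $G_1\leq C\ell^2$. Also $G_2\leq G_1^{1/2}$ by the
Cauchy--Schwarz inequality. No normalization of $B$ is zero, so $y\neq0$ for a
proportion at least $1/N$ of all $R$. For these $R$ we have $\chi(y)\geq1/\sigma$. Hence
$G_2\geq n^{1/2}/(N\sigma)=N^{-2}$.

We next show that
\begin{align}\label{efar}
\av{|x|\chi(y)}\geq cN\av{\chi(y)}.
\end{align}
Every pseudometric $\varrho$ on $\set{I}$ satisfies
\begin{align*}
I\sum_{u,u'}\varrho(u,u')\leq64\sum_{u,u'}|u-u'|\,\varrho(u,u').
\end{align*}
This is clear for $I\leq16$. For $I>16$ and any $u,u'$, at least $I/4$ points $u''$ are at
distance at least $I/8$ from both. Average the inequality
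$\varrho(u,u')\leq\varrho(u,u'')+\varrho(u',u'')$ over these points and sum over $u,u'$.
Now $\chi(y)$ is a pseudometric in the pair of row classes $u,u'$ and in the pair of column
classes $v,v'$, and $|x|=|u-u'||v-v'|$. Applying the inequality in both pairs gives
\eqref{efar}.

Call $R$ regular if $\chi(y)\leq\ell^{-2}$ and $xy\geq0$. The $R$ with
$\chi(y)>\ell^{-2}$ contribute at most $\ell^2G_1$ to $\av{\chi(y)}$. Consider any other
irregular $R$; then $y\in\ZZ$ and $xy<0$. The number $y\,\mathrm{sgn}(x)$ is a sum of
distinct terms $w-1$, where $w$ runs through adjacent differences of the $I\times J$
matrix underlying $A^*$. Since $w>0$, each term is non-negative if $w\in\ZZ$, and is
greater than $-1$ in any case. By \eqref{em}, we get $|y|\leq m(B)\leq4NG_1/n$. So these
$R$ contribute at most $4NG_1/\sigma=4n^{-1/2}G_1$. In total,
\begin{align}\label{eirr}
\av{\chi(y)\one(R\text{ irregular})}\leq2\ell^2G_1.
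\end{align}

For every $R$, we have
\begin{align}\label{ety}
[ty]\leq C\ell\chi(y).
\end{align}
Hence both $|\xi x\sin(ty)|$ and $\xi^2\sigma|x|\chi(y)$ are at most
$C\ell^2n^{-1/2}\chi(y)$. For regular $R$, we have $y\in\ZZ$ and $|\xi y|\leq1$, so that
\begin{align*}
\xi x\sin(ty)=\xi x\sin(\xi y)\geq\tfrac12\xi^2|xy|=\tfrac12\xi^2\sigma|x|\chi(y).
\end{align*}
By \eqref{eirr} and \eqref{efar}, it follows that
\begin{align*}
\av{\xi x\sin(ty)}\geq\tfrac12\xi^2\sigma\av{|x|\chi(y)}-C\ell^4n^{-1/2}G_1
\geq c(\xi\sigma)^2G_2-C\ell^4n^{-1/2}G_1.
\end{align*}
This proves \eqref{ekappa} for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
We first consider $A_0$. Let $\varphi_0(\xi)=\EE\ee^{\ii\xi S(\widetilde A_0)}$, where
$S(\widetilde A_0)=S(A_0)-\EE S(A_0)$. Reversing the order of the columns changes the sign
of $\widetilde A_0$, so $\varphi_0$ is real. Further, $n!\,\varphi_0(\xi)$ is the permanent
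of a matrix whose entries are within $|\xi|N$ of $1$. Barvinok \cite{Bar} proved that there
is an absolute constant $\delta_0>0$ such that the permanent of a complex square matrix is
non-zero if all its entries are within $\delta_0$ of $1$. Since $\xi_0N\to0$ and
$\varphi_0(0)=1$, we conclude that
\begin{align*}
\varphi_0(\xi)>0\qquad\text{for }|\xi|\leq\xi_0.
\end{align*}
For $\xi_0<|\xi|\leq\pi$, Lemmas~\ref{lroos} and \ref{lstruct} give
$|\varphi_0(\xi)|\leq\ee^{-\ell^2/6}$.

Put $\mathcal{I}=\int_{-\xi_0}^{\xi_0}\varphi_0(\xi)\,\dd\xi$. Fourier inversion gives
$2\pi\rho_0\leq\int_{-\pi}^\pi|\varphi_0|$. Applied at an integer nearest to $\EE S(A_0)$,
it also gives $2\pi\rho_0\geq\int_{-\pi}^\pi\varphi_0(\xi)\cos(\theta\xi)\,\dd\xi$ for some
$|\theta|\leq\frac12$. Hence
\begin{align}\label{erho}
|2\pi\rho_0-\mathcal{I}|\leq C\xi_0^3+C\ee^{-\ell^2/6}\leq\frac{C\ell^3}{nN^2\sigma}.
\end{align}
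By the first assertion of Lemma~\ref{lpert},
$\varphi_0(\xi)=\ee^{-\xi^2\sigma_0^2/2}+O(\omega)$ for $|\xi|\leq\xi_0$. So
$\mathcal{I}=(1+o(1))\sqrt{2\pi}/\sigma_0$, and \eqref{easy} follows from \eqref{evar}.

If all adjacent differences of $W$ equal $\lambda$, then
$w_{u,v}=\lambda uv+\alpha_u+\beta_v$, and equality holds in \eqref{emain}. It remains to
prove \eqref{egap} when they are not all equal.

Consider the permutations at which $S(A)$ takes a fixed most probable value. The
$I\times J$ matrices for which all these permutations give the same sum form a linear space
defined over the rationals. The conditions that the adjacent differences are positive and
not all equal are open. So we can replace $W$ by a rational matrix, and then by an integer
matrix, which satisfies these conditions and has at least the same concentration. We may
also assume that $\rho:=\conc{S(A)}{0}\geq\rho_0/2$. Take $g$ and $A^*$ from
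Lemma~\ref{lstruct}. Then $B=A^*-A_0$ is not additive, and Lemma~\ref{lkappa} applies.

Since $S(A^*)$ has values in $g^{-1}\ZZ$, Fourier inversion and Lemmas~\ref{lroos} and
\ref{lstruct}(b) give
\begin{align}\label{einv}
2\pi\rho\leq\frac1g\sum_{l=0}^{g-1}\int_{-\xi_0}^{\xi_0}
\big|\EE\ee^{\ii(2\pi l+\xi)S(A^*)}\big|\,\dd\xi+2\pi\ee^{-\ell^2/6}.
\end{align}
Let $t=2\pi l+\xi$ with $|\xi|\leq\xi_0$. As $S(A_0)$ is an integer,
\begin{align*}
|\EE\ee^{\ii tS(A^*)}|=|\EE\ee^{\ii(S(\xi\widetilde A_0)+S(tB))}|.
\end{align*}
We apply Lemma~\ref{lpert} to $\xi\widetilde A_0$ and $tB$. By Lemma~\ref{lkappa}, we have
$\kappa(t)\geq-1$ and $G\geq n^{-4}$. By \eqref{ety}, we have $\Gamma\leq C\ell^2G$. Using
Lemma~\ref{lroos} for $B$, we obtain
\begin{align*}
|\EE\ee^{\ii tS(A^*)}|\leq\varphi_0(\xi)\,\ee^{-\kappa(t)-\psi_B(t)/6}+n^{-1/3}G.
\end{align*}
Put $X(t)=\kappa(t)+\psi_B(t)/6+n^{-1/3}G$. By \eqref{ekappa} and the bound for $\Gamma$,
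\begin{align}\label{eX}
0\leq\psi_B(t)/6+c(\xi\sigma)^2G_2\leq X(t)\leq C\ell^4.
\end{align}
Thus $\ee^{-X(t)}\leq1-c\ell^{-4}X(t)$, and therefore
\begin{align}\label{epoint}
|\EE\ee^{\ii tS(A^*)}|\leq\varphi_0(\xi)-c\ell^{-4}\varphi_0(\xi)X(t)+Cn^{-1/3}G.
\end{align}

The subtracted term in \eqref{epoint} is non-negative. We keep it only for
$\xi\in[1/\sigma,2/\sigma]$, where $\varphi_0(\xi)\geq1-\xi^2\sigma_0^2/2\geq\frac12$.
Average over this interval and over $l\in\{0,\dots,g-1\}$. For $y\in\ZZ$, the average of
$[ty]^2$ is
\begin{align*}
\int_1^2\sin^2\frac{uy}{2\sigma}\,\dd u\geq c\chi(y)^2.
\end{align*}
For $y\in g^{-1}\ZZ\setminus\ZZ$, the average over $l$ alone equals $\frac12$. So the
average of $\psi_B(t)$ is at least $cG_1$. By \eqref{eX}, the average of $X(t)$ is at least
$cG$.

Inserting \eqref{epoint} into \eqref{einv} and using \eqref{erho}, we arrive at
\begin{align*}
2\pi\rho\leq2\pi\rho_0-\frac{cG}{\ell^4\sigma}+\frac{C\ell G}{n^{1/3}\sigma}
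+\frac{C\ell^3}{nN^2\sigma}.
\end{align*}
Since $G\geq N^{-2}$, the negative term dominates the last two terms for large $n$. Hence
$\rho\leq\rho_0-c/(\ell^4N^2\sigma)$. By \eqref{easy}, we have $\rho_0\leq C/\sigma$, and
\eqref{egap} follows.
\end{proof}

\end{document}
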